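\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\EQ}{\textsc{Equi}}
\newcommand{\RA}{\textsc{Ramp}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Cost}{\operatorname{\mathsf{Cost}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Non-Clairvoyant Online Sets Scheduling:\\
What One $\ell_k$ Norm Costs, and What All of Them Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sets of jobs that arrive over time, in the model of Edmonds \emph{et al.}
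where each job goes through phases with unknown non-decreasing sublinear speed-up
functions. The jobs of a set arrive together, and the set is served when its last job
completes. The $\ell_k$ norms of the weighted flowtimes of the sets range from average
performance to protection against starvation. We determine what it costs to be
competitive for one of these norms, and for all of them at once. Our upper bounds allow
an arbitrarily small additive constant.

Given $k<\infty$ and $\eps>0$, we obtain a deterministic non-clairvoyant scheduler that
uses $1+\eps$ times as many processors as the optimum and is
$O_\eps(k+\log n)$-competitive, where $n$ is the size of the largest set. This
dependence on $k$ and $n$ is optimal at every constant speed, even with randomization.
For single jobs, the previous bound at speed $1+\eps$ was exponential in $k$.

We then show that no constant speed suffices for all the norms together. For $m$ single
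jobs and speed $s\geq2$, the best ratio achievable for all $k$ simultaneously is
$m^{\Theta(1/s^2)}$, up to a factor $O(\min\{k,\log m\})$. The lower bound holds even for
offline schedules. The upper bound is reached by a deterministic non-clairvoyant
scheduler that knows $m$, and it extends to sets. In particular, speed
$\Theta(\sqrt{\log m})$ is necessary and sufficient to be $O(k)$-competitive for every
$k$ at the same time on $m$ single jobs.
\end{abstract}

\section{Introduction}

The scheduler of a parallel machine rarely knows how much work a job contains, or whether
the job can use the processors it is given. Edmonds \emph{et al.}~\cite{ECBD,Edm} model
this by jobs that go through hidden phases, each with its own speed-up function. For
total flowtime, the policy \EQ, which shares the processors evenly, is
$(2+\sqrt3)$-competitive when all the jobs arrive together~\cite{ECBD}, and
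$(2+\eps)$-speed $O(1/\eps)$-competitive when they arrive over time~\cite{Edm}. Edmonds
and Pruhs~\cite{EP} later obtained a constant ratio at speed $1+\eps$ by favoring the
latest arrivals.

A good average does not prevent some jobs from starving. Robert and Schabanel~\cite{RS}
examined this issue through \emph{sets} of jobs, where a set has to wait for its slowest
member. When sets of at most $n$ jobs all arrive at time $0$, they showed that the best
ratio for the sum of the completion times of the sets is $\Theta(\log n/\log\log n)$, and
that sharing evenly among the sets and then within each set achieves it. In their batch
setting, one fair policy is thus optimal, up to constant factors, both for flowtime and
for makespan.

With release dates, starvation is usually measured by the $\ell_k$ norms of the
flowtimes. If all the work is fully parallel, one non-clairvoyant policy has a constant
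ratio at speed $1+\eps$ for all these norms~\cite{BP}. With arbitrary speed-up functions,
each norm has so far needed its own algorithm. Gupta \emph{et al.}~\cite{GIKMP} obtained
a constant ratio for fixed $k$ at speed $k+\eps$. Edmonds, Im and Moseley~\cite{EIM}
reduced the speed to $1+\eps$, with a ratio of the form $(1/\eps)^{\Theta(k)}$; to our
knowledge this has not been improved. For the maximum flowtime of $m$ jobs, Pruhs, Robert
and Schabanel~\cite{PRS} showed that a batching algorithm is $O_\eps(\log m)$-competitive
at speed $1+\eps$, which is optimal among deterministic algorithms. Recent work treats
sums of group completion times~\cite{LLM} and total weighted flowtime~\cite{JLZ} under
packing constraints, but there the scheduler knows the rate at which each allocation makes
a job progress. Two questions raised by the batch results of~\cite{RS} therefore remain
once jobs arrive over time. How much starvation is unavoidable? And can one policy still
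be good for all the objectives?

In this paper we answer both for the $\ell_k$ norms, for weighted sets whose jobs arrive
together, and up to an arbitrarily small additive constant. For one given norm, the
optimal ratio at speed $1+\eps$ is $\Theta_\eps(k+\log n)$, with or without randomization
(Theorem~\ref{thm:one}). This improves the dependence on $k$ in~\cite{EIM} exponentially.
Up to the dependence on $\eps$, it also contains the result of~\cite{EP} and, when $m$ is
known, that of~\cite{PRS}. The answer to the second question is negative at every
constant speed. For $q$ given norms the speed threshold is exactly $q$
(Theorem~\ref{thm:q}). On $m$ single jobs, with $m$ known, the speed needed to be
$O(k)$-competitive for all $k$ is $\Theta(\sqrt{\log m})$ (Theorem~\ref{thm:all}). These
two lower bounds hold for offline schedules, so knowing the jobs in advance does not
change the order of the speed required.

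All the upper bounds come from one algorithm, \RA. Like the algorithms
of~\cite{EP,GIKMP,EIM} it serves the latest arrivals first, and as in~\cite{GIKMP,EIM} it
weighs a job by roughly the $(k-1)$-th power of its age. It also lets the allocation of a
job grow only by successive doublings. This device is familiar from the slow start of
TCP~\cite{Jac} and from adaptive scheduling~\cite{AHHL}, where it is driven by feedback
that our scheduler does not have. The new point is the way these ingredients fit
together. Crossing a range of $n2^{O(k)}$ allocations takes only $O(k+\log n)$ doublings,
and all the other losses are factors $2^{O(k)}$ on the $k$-th power of the objective,
which become constants when the root is taken. To handle all the norms, we show that at any
instant $O(\sqrt{\log m})$ of them can stand in for the others. As a byproduct, our upper
bounds extend to precedence constraints within the sets, with ratios that depend on the
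number of paths or on the width of the precedence graph (Proposition~\ref{prop:prec}).

\smallskip

Section~\ref{sec:model} defines the model and states the results.
Section~\ref{sec:red} recalls the reduction to sequential and parallel work in the form
we need. Section~\ref{sec:one} presents \RA{} and settles the case of a single norm.
Section~\ref{sec:all} deals with several norms, and Section~\ref{sec:prec} with
precedence constraints.

\section{Non-clairvoyant Online Sets Scheduling}
\label{sec:model}

\paragraph{The problem.}
An instance consists of sets $S_1,S_2,\dots$ (finitely many) with release dates
$r_1\leq r_2\leq\cdots$ and weights $w_i>0$. Set $S_i$ contains $n_i\leq n$ jobs, all
released at time $r_i$. A job is a finite sequence of \emph{phases}, each with a positive
amount of work and a \emph{speed-up function} $\Gamma$: with $\rho$ processors, the work
of the phase is done at rate $\Gamma(\rho)$. A schedule on $s$ processors allots to each
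job a non-negative real amount of processors, piecewise constant in time, with total at
most $s$. The \emph{service} received by a job is the integral of its allocation. The
\emph{flowtime} $F_i$ of $S_i$ is the time from $r_i$ to the completion of its last job.
For a schedule $\cS$ and a real $k\geq1$, let
\[
\Cost_k(\cS)=\Big(\sum_i (w_iF_i)^k\Big)^{1/k},
\qquad \Cost_\infty(\cS)=\max_i w_iF_i .
\]
With unit weights, $\Cost_1$ is the setflowtime of~\cite{RS}. We speak of \emph{single
jobs} when $n=1$. Logarithms written $\log$ are in base $2$.

\paragraph{Speed-up functions.}
Each $\Gamma$ is non-negative, not identically zero, \emph{non-decreasing}, and
\emph{sublinear}, meaning that $\Gamma(\rho)/\rho$ is non-increasing. A phase is
\emph{sequential} if $\Gamma(\rho)=1$ for all $\rho\geq0$, and \emph{fully parallel} if
$\Gamma(\rho)=\rho$. By rescaling the argument of the speed-up functions, we assume that
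the optimum has one processor. We write $\OPT_k$ for the infimum of $\Cost_k$ over the
schedules on one processor.

\paragraph{Non-clairvoyant scheduling.}
A non-clairvoyant scheduler learns $w_i$ and $n_i$ at time $r_i$, and afterwards sees only
the completions of the jobs. It is \emph{$s$-speed $c$-competitive} for $\Cost_k$ if it
uses $s$ processors and its cost is at most $c\cdot\OPT_k+\eta$ on every instance, for
some constant $\eta$. For a randomized scheduler we take the expected cost on an instance
fixed in advance. In our upper bounds, $\eta>0$ is a parameter of the algorithm that can
be chosen arbitrarily small without affecting $c$ or $s$. Our lower bounds hold for every
$\eta$.

\medskip

Theorem~\ref{thm:one} below is proved in Propositions~\ref{prop:one}
and~\ref{prop:lbone}. Theorems~\ref{thm:all} and~\ref{thm:q} are proved in
Section~\ref{sec:all}.

\begin{theorem}[One norm]\label{thm:one}
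For all $1\leq k<\infty$ and $0<\eps\leq1$, there is a deterministic non-clairvoyant
scheduler that is $(1+\eps)$-speed
$O\big(\eps^{-6}(k\log\frac2\eps+\log n)\big)$-competitive for $\Cost_k$. Furthermore,
for every $s\geq1$, every randomized non-clairvoyant $s$-speed scheduler has ratio
$\Omega\big((k+\log n)/\log 2s\big)$, even with unit weights. Both statements hold for
$\Cost_\infty$, with $\log m$ in place of $k$, on instances with at most $m$ sets, where
$m\geq2$ is known to the scheduler.
\end{theorem}

\begin{theorem}[All the norms]\label{thm:all}
There is an absolute constant $C$ such that, for all $s\geq2$ and $m\geq2$:
\begin{enumerate}
\item[(a)] A deterministic non-clairvoyant scheduler that knows $s$ and $m$ is $s$-speed
\[
C\,m^{C/s^2}\big(\min\{k,\log m\}+\log n\big)\text{-competitive}
\]
for $\Cost_k$, for all $k\in[1,\infty]$ simultaneously, on instances with at most $m$
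sets.
\item[(b)] There is an instance with at most $m$ single jobs of unit weight on which every
schedule on $s$ processors has $\Cost_k\geq\frac1{640}\,m^{1/(36s^2)}\OPT_k$ for some
$k\in[1,2]$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Finitely many norms]\label{thm:q}
Fix $q\geq2$ exponents $1\leq k_1<\dots<k_q<\infty$ and a speed $s$. If $s>q$, a
deterministic non-clairvoyant scheduler is $s$-speed $O_{s/q}(k_j+\log n)$-competitive for
$\Cost_{k_j}$, for all $j$ simultaneously. If $s<q$, then for arbitrarily large $m$ there
is an instance with $m$ single jobs of unit weight on which every schedule on $s$
processors has $\Cost_{k_j}\geq m^{\Omega(1)}\OPT_{k_j}$ for some $j$.
\end{theorem}

\section{Arbitrary phases reduce to sequential and parallel instants}
\label{sec:red}

Fix a schedule $\cO$ on one processor that completes all the jobs. Let $f_i$ be the
flowtime of $S_i$ in $\cO$, and let $P_i$ be the total service that its jobs receive in
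$\cO$. The next lemma is the reduction of Edmonds~\cite{Edm} and of Robert and
Schabanel~\cite[Section~3]{RS}. We state it as a labeling of time, and include its short
proof.

\begin{lemma}\label{lem:label}
In any schedule $\cS$, on any number of processors, each instant of the life of each job
can be labeled \emph{sequential} or \emph{parallel} so that:
\begin{itemize}
\item[\textup{(S)}] the sequential instants of each job of $S_i$ have total length at most
$f_i$;
\item[\textup{(P)}] the jobs of $S_i$ receive total service at most $P_i$ during their
parallel instants.
\end{itemize}
Moreover,
\begin{itemize}
\item[\textup{(C)}] for every interval $X$, the sum of $P_i$ over the sets with
$[r_i,r_i+f_i]\subseteq X$ is at most $|X|$.
\end{itemize}
\end{lemma}

\begin{proof}
Cut the work of a job into finitely many pieces, each of which has a single speed-up
function $\Gamma$ and is executed by $\cO$ with a constant allocation $\rho^*$, where
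$\Gamma(\rho^*)>0$. If $\cO$ spends time $d$ on a piece, its work is $d\,\Gamma(\rho^*)$.
Consider an instant at which the job is in this piece in $\cS$ and has $\rho$ processors.

If $\rho\geq\rho^*$, label the instant sequential. The job progresses at rate at least
$\Gamma(\rho^*)$, so these instants have total length at most $d$. If $\rho<\rho^*$, label
it parallel. By sublinearity the rate is at least $\rho\,\Gamma(\rho^*)/\rho^*$, so the
service received during these instants is at most $\rho^*d$. Summing over the pieces gives
(S) and (P). Property (C) holds because $\cO$ has one processor.
\end{proof}

Our upper bounds use nothing about the jobs besides (S), (P) and (C).

\section{The single norm case}
\label{sec:one}

\subsection{\RA{} Algorithm}

Service given at a sequential instant is wasted, and the scheduler cannot see when this
happens. It can nevertheless bound the wasted fraction.

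\begin{example}
Suppose that the sequential instants of a job have total length at most $f$. If the job is
served in one burst of length $f$, all of its service may be wasted. Suppose instead that
its allocation never exceeds $y/\tau$, where $y$ is the service it has received so far
(starting from a small seed). Then at most a fraction $f/\tau$ of its final service is
wasted. Yet $y$ can double every $\tau$ time units, and so grow by a factor $n2^k$ in time
about $(k+\log n)\tau$.
\end{example}

\RA{} applies this idea with geometrically increasing guesses for $\tau$. We describe it
in the generality needed in Section~\ref{sec:all}. Its parameters are
$\delta\in(0,\frac1{20}]$, $B\geq1/\delta$, $\Lambda\geq1$, an integer $Q\geq1$, and
$\eta>0$. For a single norm we will take $Q=\Lambda=1$.

\paragraph{Windows.}
For $h=0,1,\dots$, the $h$-th \emph{window} of $S_i$ is the interval
$I=[r_i+\delta D_I,\,r_i+D_I)$, where
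\[
z_I=\eta\,2^{-i-1}\delta^{-h}\quad\text{and}\quad D_I=z_I/w_i .
\]
We call $z_I$ the \emph{size} of $I$. Each window starts where the previous one ends.
Window $0$ is always opened. If $S_i$ is uncompleted at the end of a window, this window
\emph{fails} and the next one is opened. A window stays open until its end, even if its
set completes. From now on we consider only the windows that get opened, and windows of
different sets are regarded as distinct.

\paragraph{Menus.}
A \emph{menu rule} specifies, at each time $t$, a collection $\cL(t)$ of open windows,
called \emph{listed}, and a family $\cM(t)$ of at most $Q$ probability vectors on $\cL(t)$.
These vectors are extended by zero to the other windows. Both $\cL(t)$ and $\cM(t)$ are
computed from the past, and change only when a window opens or closes.

\paragraph{Requests.}
For a window $I$ of $S_i$, define
\[
H_i=\big\lceil\log(16\,n_i\Lambda B^2/\delta^4)\big\rceil,\qquad
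\tau_I=\frac{\delta D_I}{H_i},\qquad
e_I=\frac{\delta^2}{n_i}\int_{r_i+\delta D_I}^{r_i+2\delta D_I}
\sum_{\mu\in\cM(t)}\mu_I\,dt .
\]
The interval of integration is the \emph{observation period} of $I$, and $e_I$ is its
\emph{seed}. The window requests nothing during its observation period, and nothing at all
if $e_I=0$. Otherwise, after the observation period, let $y_I(t)$ be the service that \RA{}
has given within $I$ to each uncompleted job of $S_i$. This amount will be the same for all
these jobs.
\begin{itemize}
\item If $y_I(t)<e_I$, the window is \emph{probing} and its \emph{level} is $a_I(t)=e_I$.
\item If $2^he_I\leq y_I(t)<2^{h+1}e_I$ for an integer $h\geq0$, the window is
\emph{ramping} and its level is $a_I(t)=2^he_I$.
\end{itemize}
It requests $d_I(t)=N_i(t)\,a_I(t)/\tau_I$ processors, where $N_i(t)$ is the number of
uncompleted jobs of $S_i$.

\paragraph{Allocation.}
The processors are divided into pools. Each pool goes through the windows by decreasing
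index of their sets, that is, latest arrival first. It hands each window the amount
specified below, or all that it has left if this is less.
\begin{itemize}
\item The \emph{probe pool} has $\delta Q$ processors, and gives $d_I(t)$ to each probing
window.
\item Each $\mu\in\cM(t)$ has a pool of $1+19\delta$ processors, which \emph{offers}
$\min\{d_I(t),\Lambda B\mu_I\}$ to each ramping window.
\end{itemize}
A ramping window receives the largest of its offers. Every window splits what it receives
evenly among the uncompleted jobs of its set.

\medskip

\RA{} is non-clairvoyant and uses at most $(1+20\delta)Q$ processors. In a bounded time
interval there are finitely many windows, completions and changes of level, so its
allocation is piecewise constant.

\subsection{Analysis of \RA}
\label{sec:analysis}

Fix $1\leq k<\infty$. The \emph{value} of a window $I$ is $z_I^k$, and $V$ denotes the
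total value of the windows. Let
\[
\omega_I=\frac{z_I^k}{D_I},\qquad W(t)=\sum_{I\in\cL(t)}\omega_I,\qquad
u_I(t)=\frac{\omega_I}{W(t)}\quad\text{for } I\in\cL(t),
\]
and let $u_I(t)=0$ for the other windows. We call $u_I(t)$ the \emph{fair share} of $I$.
Since $|I|\leq D_I$,
\begin{equation}\label{eq:W}
\int W(t)\,dt\leq V .
\end{equation}
A menu rule \emph{suits} $k$ if the following holds in every execution with finitely many
windows.
\begin{itemize}
\item[(M1)] The windows that are unlisted at some instant while they are open have total
value at most $V/B$.
\item[(M2)] Whenever $\cL(t)$ is non-empty, some $\mu\in\cM(t)$ is close to $u=u(t)$ in the
sense that
\[
\sum_{I:\ \mu_I<u_I/\Lambda}u_I\leq\frac1B
\qquad\text{and}\qquad
\sum_{I:\ \mu_I>\Lambda^2u_I}\mu_I\leq\frac{\delta}{\Lambda B}.
\]
\end{itemize}

\begin{proposition}\label{prop:ramp}
If the menu rule suits $k$ and $B\geq18\,\delta^{-k-1}$, then the schedule of \RA{}
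satisfies
\[
\Cost_k\leq\eta+\delta^{-3}\Big(\frac{4\Lambda^3B}{\delta}\Big)^{1/k}
\Big(\sum_i(H_iw_if_i)^k\Big)^{1/k}.
\]
This remains true if the jobs receive additional processors from another source.
\end{proposition}

We apply Lemma~\ref{lem:label} to the overall schedule. Property (P) then holds in
particular for the service given by \RA, which is the only service we count below. To keep
all sums finite, we fix a time after the last release date, and declare that all the jobs
still alive complete at that time. This preserves (S) and (P). The bound will not depend on
the chosen time, so letting it tend to infinity proves both that all the jobs complete and
that the bound holds.

Call a window $I$ of $S_i$ \emph{early} if $\delta\tau_I<f_i$, and \emph{late} otherwise.
An early window has size less than $H_iw_if_i/\delta^2$. The values of the windows of a set
grow geometrically, so the total value of the early windows satisfies
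\begin{equation}\label{eq:early}
V_{\rm early}\leq2\,\delta^{-2k}\sum_i(H_iw_if_i)^k .
\end{equation}
Our goal is to bound the total value $V_{\rm fail}$ of the failed windows by a multiple of
$V_{\rm early}$ plus a small fraction of $V$. We first bound two kinds of service that can
get in the way of a window.

\begin{lemma}\label{lem:probe}
Let $I$ be a window of $S_i$. The instants of $I$ at which the probe pool is used up by the
sets $S_j$ with $j\geq i$ have total length at most $\delta D_I$.
\end{lemma}

\begin{proof}
A window $I'$ of $S_j$ draws service at most $n_je_{I'}$ from the probe pool. If $j\geq i$
and $I'$ draws some service during $I$, its observation period lies in $[r_i,r_i+D_I]$. At
any time, the entries of all the vectors of the menu sum to at most $Q$. The amounts
$n_je_{I'}$ of these windows therefore sum to at most $\delta^2QD_I$. The pool has
$\delta Q$ processors, and the claim follows.
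\end{proof}

\begin{lemma}\label{lem:late}
Let $I$ be a window of $S_i$. During $I$, the late windows of the sets $S_j$ with $j\geq i$
receive, while ramping, total service at most $(1+2\delta)D_I$.
\end{lemma}

\begin{proof}
Consider a late window $I'$ of $S_j$, and a job of $S_j$ that is alive when $I'$ starts
ramping. Let $y\geq e_{I'}$ be the total service that this job receives within $I'$. The
level of $I'$ is at most $y$ as long as the job is alive, so its allocation is at most
$y/\tau_{I'}$. By (S), it receives at most $f_jy/\tau_{I'}\leq\delta y$ at sequential
instants of $I'$, and hence at least $(1-\delta)y$ at parallel instants of $I'$. Sum over
the jobs and over the late windows of $S_j$. By (P), these windows receive at most
$P_j/(1-\delta)$ in total while ramping.

Now suppose that $j\geq i$ and that a late window $I'$ of $S_j$ meets $I$. Since
$f_j\leq\delta\tau_{I'}\leq\delta D_{I'}$, the time $r_j+f_j$ is no later than the start of
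$I'$. Hence $[r_j,r_j+f_j]\subseteq[r_i,r_i+D_I]$. By (C), the $P_j$ of these sets sum to
at most $D_I$. Finally, $1/(1-\delta)\leq1+2\delta$.
\end{proof}

The next lemma is the core of the analysis. It uses the one-sided maximal inequality of
Hardy and Littlewood~\cite{HL}: if $g\geq0$ is square integrable on $\mathbb R$ and
$M(t)=\sup_{x>0}\frac1x\int_{t-x}^tg$, then $\int M^2\leq4\int g^2$.

\begin{lemma}\label{lem:fail}
If the menu rule suits $k$, then
$\displaystyle V_{\rm fail}\leq\frac{9}{\delta B}\,V+\frac{\Lambda^3B}{\delta}\,V_{\rm early}$.
\end{lemma}

\begin{proof}
By (M1), at a cost of $V/B$ we may consider only the failed windows that are listed
throughout. Choose a vector $\mu(t)$ as in (M2), piecewise constant in $t$. Let $o_I(t)$ be
the offer of its pool to $I$, or $0$ if there is none.

Let $I$ be such a failed window, of the set $S_i$. An instant $t\in I$ is \emph{unfair} for
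$I$ if $\mu_I(t)<u_I(t)/\Lambda$, and \emph{fair} otherwise. We also say that, at time $t$,
the window $I$ is
\begin{itemize}
\item \emph{rich} if $o_I(t)\geq Bu_I(t)$;
\item \emph{climbing} if it receives its full request, and it is either probing, or ramping
with $d_I(t)<Bu_I(t)$;
\item \emph{blocked} if the pool of $\mu(t)$ is used up by its offers to the sets $S_j$ with
$j\geq i$.
\end{itemize}
We put $I$ in the first of the four classes below that applies to it, and write
$V_1,\dots,V_4$ for the total values of the classes.

\smallskip\noindent
\emph{Class 1: the unfair instants have length at least $\delta D_I/2$.}
By (M2), the windows for which $t$ is unfair have $\sum\omega_I\leq W(t)/B$. Integrating
and using~\eqref{eq:W} gives $\delta V_1/2\leq V/B$.

\smallskip\noindent
\emph{Class 2: $I$ is rich for a time at least $\delta D_I$.}
The pool of $\mu(t)$ has at most $2$ processors, so the windows that are rich at time $t$
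have $\sum\omega_I\leq2W(t)/B$. Hence $\delta V_2\leq2V/B$.

\smallskip\noindent
\emph{Class 3: $I$ is climbing for a time at least $2\delta D_I$.}
We show that $W$ must have dropped sharply since the observation period. At full request,
probing lasts at most $\tau_I$, and so does each ramping level. After the first
$\delta D_I=H_i\tau_I$ units of climbing time, $I$ is therefore ramping at a level at least
$2^{H_i-1}e_I$. Let $t$ be any later climbing instant; these have total length at least
$\delta D_I$. Since $I$ fails, $N_i(t)\geq1$, and so
\begin{equation}\label{eq:climb}
\frac{B\omega_I}{W(t)}>d_I(t)\geq\frac{2^{H_i-1}e_I}{\delta D_I}.
\end{equation}
Let $U$ be the set of fair instants in the observation period of $I$. As $I$ is not in
Class~1, $|U|\geq\delta D_I/2$. Let $M$ be the maximal function of $g=\sqrt W$. Since
$U\subseteq[t-D_I,t]$, we have $\int_U\sqrt W\leq D_IM(t)$. By the definition of the seed,
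and Jensen's inequality for $x\mapsto x^{-2}$,
\[
e_I\geq\frac{\delta^2\omega_I}{n_i\Lambda}\int_U\frac1W
\geq\frac{\delta^2\omega_I}{n_i\Lambda}\cdot\frac{|U|^3}{\big(\int_U\sqrt W\big)^2}
\geq\frac{\delta^5\omega_ID_I}{8n_i\Lambda M(t)^2}.
\]
By the choice of $H_i$, the right side of~\eqref{eq:climb} is then at least
$B^2\omega_I/M(t)^2$. Thus $t$ belongs to $E=\{t:W(t)<M(t)^2/B\}$. This set does not depend
on $I$, and every window of Class~3 spends time at least $\delta D_I$ in it. Therefore
\[
\delta V_3\leq\int_EW\leq\frac1B\int M^2\leq\frac4B\int W\leq\frac{4V}B .
\]

\smallskip\noindent
\emph{Class 4: all the other windows.}
As $I$ is not in Class~1, $e_I>0$. Consider a fair instant $t$ after the observation
period. If $I$ is probing, then either it is climbing or $t$ is one of the instants counted
in Lemma~\ref{lem:probe}. If $I$ is ramping and not blocked, then
\[
o_I(t)=\min\{d_I(t),\Lambda B\mu_I(t)\}\geq\min\{d_I(t),Bu_I(t)\},
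\]
so it is rich or climbing. Removing the unfair instants, those of Lemma~\ref{lem:probe},
and the rich and climbing ones, we find that $I$ is blocked for a time at least
\[
\big((1-2\delta)-\tfrac\delta2-\delta-\delta-2\delta\big)D_I\geq(1-7\delta)D_I .
\]
The offers $o_{I'}(t)$ to the windows $I'$ of the sets $S_j$ with $j\geq i$, integrated
over $I$, thus amount to at least $(1+19\delta)(1-7\delta)D_I\geq(1+4\delta)D_I$.

A window receives at least what any pool offers it, so by Lemma~\ref{lem:late} the offers
to late windows account for at most $(1+2\delta)D_I$. By (M2), the offers to windows with
$\mu_{I'}(t)>\Lambda^2u_{I'}(t)$ sum to at most $\delta$ at any time, and so account for at
most $\delta D_I$. Every other offer goes to an early window $I'$ and is at most
$\Lambda^3Bu_{I'}(t)$. Hence
\[
\delta D_I\leq\Lambda^3B\int_I\ \sum_{I'\text{ early}}u_{I'}(t)\,dt .
\]
Multiply by $\omega_I$ and sum over Class~4. The windows of this class that contain $t$
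have $\sum\omega_I\leq W(t)$, so
\[
\delta V_4\leq\Lambda^3B\int W(t)\sum_{I'\text{ early}}u_{I'}(t)\,dt
\leq\Lambda^3B\,V_{\rm early}.
\]

Altogether,
$V_{\rm fail}\leq V/B+(2+2+4)V/(\delta B)+\Lambda^3B\,V_{\rm early}/\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ramp}]
The initial windows of the sets have total value $\sum_i(\eta2^{-i-1})^k\leq\eta^k/2$.
Every other window follows a failed window, and has $\delta^{-k}$ times its value. By
Lemma~\ref{lem:fail} and the assumption on $B$,
\[
V\leq\frac{\eta^k}2+\delta^{-k}V_{\rm fail}
\leq\frac{\eta^k}2+\frac V2+\delta^{-k-1}\Lambda^3B\,V_{\rm early}.
\]
With~\eqref{eq:early}, this gives
$V\leq\eta^k+(4\Lambda^3B/\delta)\,\delta^{-3k}\sum_i(H_iw_if_i)^k$. If $I$ is the last
window of $S_i$, then $w_iF_i\leq z_I$. Hence $\Cost_k\leq V^{1/k}$, and the bound follows.
\end{proof}

\begin{proposition}\label{prop:one}
With suitable parameters, \RA{} achieves the upper bounds of Theorem~\ref{thm:one}.
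\end{proposition}

\begin{proof}
Take $\delta=\eps/20$, $B=18\,\delta^{-k-1}$ and $Q=\Lambda=1$, so that \RA{} uses $1+\eps$
processors. List all the open windows, and let the menu consist of the vector $u(t)$. This
rule suits $k$, since the sums in (M1) and (M2) are empty. As $\cO$ is arbitrary,
Proposition~\ref{prop:ramp} gives a ratio of at most $72\,\delta^{-4-2/k}\max_iH_i$, where
$H_i=O(k\log\frac1\delta+\log n)$.

For $\Cost_\infty$ on at most $m$ sets, take $k=\log m$. Then $\Cost_\infty\leq\Cost_k$ and
$\OPT_k\leq2\OPT_\infty$.
\end{proof}

\subsection{\RA{} is asymptotically optimal}

The lower bound of~\cite{RS} hides, in one batch, jobs of geometrically decreasing
frequency and geometrically increasing parallel work. For the maximum flowtime with release
dates, the deterministic bound was raised to $\Omega(\log m)$ in~\cite{PRS}. We use a
stream of random batches of the same kind, which covers all $k$ and $n$ as well as
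randomized schedulers.

\begin{proposition}\label{prop:lbone}
The lower bounds of Theorem~\ref{thm:one} hold.
\end{proposition}

\begin{proof}
Let $b=\lceil180s\rceil+1$, let $L\geq1$ be an integer, and let $\nu=b^L$. At each of the
times $0,1,\dots,L-1$, release a batch of $\nu$ jobs. Each job independently draws a
\emph{rank} $X\in\{0,\dots,L\}$ with $\Pr[X\geq h]=b^{-h}$ for $0\leq h\leq L$. It consists
of a fully parallel phase of work $p_X$ followed by a sequential phase of work $1$, where
\[
p_h=\frac{b^h}{3\nu(L+1)} .
\]
We specify the grouping of the jobs into sets at the end; it does not depend on the ranks.

\smallskip\noindent\emph{The optimum.}
Let $Y$ be the total parallel work of a batch. Then $3(L+1)Y$ is a sum of independent
variables in $[0,1]$, and its mean is at most $L+1$. Hence
$\mathbb E\,e^{3(L+1)Y}\leq e^{(e-1)(L+1)}$, and $\Pr[Y>1]\leq e^{-(L+1)}$. Call the
instance \emph{light} if $Y\leq1$ for every batch. This fails with probability at most
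$Le^{-(L+1)}<0.14$. On a light instance, one processor can do the parallel work of each
batch within one time unit of its release, and then all the flowtimes are at most $2$.

\smallskip\noindent\emph{The scheduler.}
Fix the random bits of the scheduler, a job $J$, and the ranks of all the other jobs.
Consider the execution in which $J$ has rank $L$. Say that $J$ is \emph{rushed} if, in this
execution, it receives service $p_L$ within time $L/2$ of its release. This event is
independent of the actual rank of $J$.

Suppose that $J$ is rushed, and let $t_h\leq3L/2$ be the first time at which its service
reaches $p_h$ in this execution. At least $L/2$ of the indices $h\in\{0,\dots,L-1\}$
satisfy $t_{h+1}<t_h+1$. If the actual rank of $J$ is such an $h$, the scheduler sees no
difference before time $t_h+1$, and so gives $J$ service at least $p_{h+1}$. The expected
service of a rushed job by time $3L/2$ is thus at least
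\[
\frac L2\cdot\frac{b-1}{3\nu(L+1)}\geq\frac{b-1}{12\nu},
\]
because $\Pr[X=h]\,p_{h+1}=\frac{b-1}{3\nu(L+1)}$ for every $h<L$. The total service
available by that time is $3sL/2$. So the expected number of rushed jobs is at most
$18sL\nu/(b-1)\leq L\nu/10$, and the expected number of rushed jobs of rank $L$ is at most
$L/10$.

Each batch contains a job of rank $L$ with probability at least $1-1/e>0.63$. If such a job
is not rushed, its flowtime exceeds $L/2$. Let $\varphi$ be the fraction of the batches
that contain a job of flowtime more than $L/2$. Then
\[
\mathbb E[\varphi\cdot\mathbf 1_{\rm light}]\geq0.63-0.1-0.14>\tfrac13 .
\]
Hence there is a fixed light instance on which $\mathbb E\varphi\geq1/3$, the expectation
being over the random bits of the scheduler.

\smallskip\noindent\emph{The three bounds.}
\begin{itemize}
\item Let each batch be a set, with $L=\lfloor\log_bn\rfloor$. Then $\OPT_k\leq2L^{1/k}$
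and $\Cost_k\geq\varphi L^{1/k}L/2$ for every $k\in[1,\infty]$. The ratio is at least
$L/12$.
\item Let each job be a set, with $L=\lfloor k/\log b\rfloor$. There are $L\nu\leq4^k$
jobs, so $\OPT_k\leq8$, while $\Cost_k\geq\varphi L/2$. The ratio is at least $L/48$.
\item Let each job be a set, with $L=\lfloor\log_{2b}m\rfloor$. There are at most $m$ jobs,
and the ratio for $\Cost_\infty$ is at least $L/12$.
\end{itemize}
The first two bounds give the claim for finite $k$. For $\Cost_\infty$ on at most $m$ sets,
the third gives the term in $\log m$, and the first gives the term in $\log n$ provided
that its $L$ sets are allowed, which is the case when $m\geq\log n$. (This restriction is
needed; see the remark below.) If a choice above gives $L=0$, a single sequential job,
on which the ratio is $1$, gives the corresponding bound. Finally, multiplying all works
and release dates by a large factor makes any additive constant negligible.
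\end{proof}

\paragraph{A restriction in the case $k=\infty$.}
The last sentence of Theorem~\ref{thm:one} has to be narrowed in one respect. For
$\Cost_\infty$ on at most $m$ sets, the term $\log n$ of the \emph{lower} bound is proved,
and claimed, only when $m\geq\log n$. Some such condition is necessary, since for a single
set the ratio is $\Theta(\log n/\log\log n)$~\cite{RS}. The term $\log m$, all the upper
bounds, and all the statements for finite $k$ hold without it.

\section{All the Norms at Once}
\label{sec:all}

\subsection{\RA{} with an adaptive menu}

Two norms on $\mathbb R^m$ are within a constant factor of each other when their values of
$1/k$ differ by $O(1/\log m)$. Running one copy of \RA{} for each point of a fixed grid
would thus take $\Theta(\log m)$ processors. We do better by choosing the exponents anew
each time a window opens or closes. This is possible because the level of a window is
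shared by all the pools, so that (M2) may be met by a different vector at each instant.

Suppose that there are at most $m$ sets. Fix $K\geq1$, $\delta=1/20$, $B\geq1/\delta$ and
$\Lambda=B^3$. Let $Z(t)$ be the largest size of a window opened up to time $t$, and let
\[
\cL(t)=\big\{I\text{ open at time }t:\ z_I\geq Z(t)\,(2mB)^{-1/K}\big\}.
\]

\begin{lemma}\label{lem:menu}
Let $Y=3\log(2mB)/\log B$. With this list, there is a menu rule with at most $1+4\sqrt Y$
vectors that suits every $k\in[K,2K]$.
\end{lemma}

\begin{proof}
Let $Z$ be the largest size of all, and let $k\geq K$. A window that is ever unlisted has
value less than $Z^k/(2mB)$. The values of the windows of one set grow geometrically, so
all such windows have total value at most $2m\cdot Z^k/(2mB)\leq V/B$. This is (M1).

Now fix a time $t$ with $\cL(t)\neq\emptyset$. For real $x$ and $I\in\cL(t)$, let
\[
\psi(x)=\ln\sum_{I'\in\cL(t)}\frac{z_{I'}^x}{D_{I'}},\qquad
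u^{(x)}_I=\frac{z_I^x}{D_I}\,e^{-\psi(x)} .
\]
Thus $u^{(k)}$ is the vector of fair shares for the exponent $k$. The function $\psi$ is
convex, and $\psi'(x)$ is the mean of $\ln z_I$ under $u^{(x)}$. By the definition of the
list, $\psi'$ takes its values in an interval of length $\Delta=\ln(2mB)/K$.

Call an interval $[a,a+\xi]$ \emph{flat} if
\[
\xi\,\big(\psi'(a+2\xi)-\psi'(a-\xi)\big)\leq\ln B .
\]
Starting from $[K,2K]$, cut in halves every interval that is not flat, recursively. At
depth $d$ we have $\xi=K2^{-d}$, and the open intervals $(a-\xi,a+2\xi)$ cover each point
at most three times. So at most $3\xi\Delta/\ln B=Y2^{-d}$ intervals of depth $d$ are not
flat. The total number of cuts is at most
$\sum_{d\geq0}\min\{2^d,Y2^{-d}\}\leq4\sqrt Y$. We obtain a partition of $[K,2K]$ into at
most $1+4\sqrt Y$ flat intervals. The menu consists of the vectors $u^{(a)}$, where $a$
ranges over their left endpoints.

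Let $k$ lie in the flat interval $[a,a+\xi]$, and write $u=u^{(k)}$ and $\mu=u^{(a)}$. Then
\[
\sum_I\frac{u_I^2}{\mu_I}=e^{\psi(2k-a)-2\psi(k)+\psi(a)},\qquad
\sum_I\frac{\mu_I^2}{u_I}=e^{\psi(2a-k)-2\psi(a)+\psi(k)} .
\]
By convexity, $\psi(x+h)-2\psi(x)+\psi(x-h)\leq h\,(\psi'(x+h)-\psi'(x-h))$ for $h\geq0$.
Taking $h=k-a\leq\xi$ and $x\in\{k,a\}$, flatness shows that both sums are at most $B$. By
Markov's inequality,
\[
\sum_{I:\ \mu_I<u_I/\Lambda}u_I\leq\frac B\Lambda\leq\frac1B,\qquad
\sum_{I:\ \mu_I>\Lambda^2u_I}\mu_I\leq\frac B{\Lambda^2}
=\frac1{\Lambda B^2}\leq\frac\delta{\Lambda B}.
\]
This is (M2).
\end{proof}

\subsection{Competitiveness for all the norms}

\begin{proposition}\label{prop:all}
Let $1\leq\lambda\leq\log m$. On instances with at most $m$ sets, a deterministic
non-clairvoyant scheduler with $62\sqrt{(\log m)/\lambda}$ processors is
$2^{O(\lambda)}(\min\{k,\log m\}+\log n)$-competitive for $\Cost_k$, for all
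$k\in[1,\infty]$ simultaneously.
\end{proposition}

\begin{proof}
For each $K\in\{1,2,4,\dots\}$ with $K\leq(\log m)/\lambda$, run a copy of \RA{} with
$\delta=1/20$, $B=2^{18\lambda K}$, $\Lambda=B^3$, and the menu rule of
Lemma~\ref{lem:menu}. Each job gets the sum of its allocations in all the copies.

Let $x=(\log m)/(\lambda K)\geq1$. In copy $K$ we have $Y\leq3(1+x/9)\leq4x$, so we can
take $Q\leq9\sqrt x$. This copy uses $2Q\leq18\sqrt x$ processors. The sum over $K$ is a
geometric series, bounded by $62\sqrt{(\log m)/\lambda}$.

Let $k\in[K,2K]$. Then $18\,\delta^{-k-1}\leq360\cdot400^K\leq B$, so
Proposition~\ref{prop:ramp} applies to copy $K$, the other copies being an additional
source of processors. We have
\[
(4\Lambda^3B/\delta)^{1/k}=(80B^{10})^{1/k}=2^{O(\lambda)}
\quad\text{and}\quad H_i=O(\lambda K+\log n).
\]
The ratio is thus $2^{O(\lambda)}(K+\log n)$, and $K\leq\min\{k,\log m\}$.

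These intervals cover $[1,k^*]$ for some $k^*>(\log m)/\lambda$. For $k\in(k^*,\infty]$, we
use $\Cost_k\leq\Cost_{k^*}$ and $\OPT_{k^*}\leq m^{1/k^*}\OPT_k\leq2^\lambda\OPT_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(a)]
If $s\geq62$, apply Proposition~\ref{prop:all} with $\lambda=\max\{1,(62/s)^2\log m\}$. If
$2\leq s<62$, apply Proposition~\ref{prop:one} with $k=1$ and $\eps=1$. Since
$\Cost_k\leq\Cost_1$ and $\OPT_1\leq m\OPT_k$, the ratio is $O(m(1+\log n))$ for every $k$,
which is within the claimed bound for large enough $C$.
\end{proof}

\subsection{The trade-off is asymptotically optimal, even offline}

We build $q$ streams of jobs, each of which needs a whole processor to be served quickly,
and each of which dominates one of the norms. The use of classes of different sizes and
multiplicities to separate $\ell_k$ norms is known from lower bounds on portfolios of
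solutions~\cite{GMS}. Here the speed-up functions let the optimum for one norm neglect the
other streams at a bounded cost.

\begin{proposition}\label{prop:lball}
Let $q\geq2$ and $1\leq k_1<\dots<k_q<\infty$. Write $\theta_j=1/k_j$ and
$\gamma=\min_j(\theta_j-\theta_{j+1})$. Let $0<s<q$ and $\alpha=(1-s/q)/4$. For every
positive integer $T$ with $T^{\gamma/2}\geq2$, there is an instance with at most $2T^q$
single jobs of unit weight on which every schedule on $s$ processors satisfies
\[
\Cost_{k_j}\geq\frac{\alpha^2}5\,T^{\gamma/2}\OPT_{k_j}\quad\text{for some } j .
\]
\end{proposition}

\begin{proof}
Let $R=T^{\gamma/2}$, and define
\[
m_j=T^{q+1-j},\qquad L_q=1,\qquad L_j=L_{j+1}\,T^{-(\theta_j+\theta_{j+1})/2}
\quad(j<q).
\]
Then $T^{j-q}\leq L_j\leq1$, and so $1/m_j\leq L_j/T\leq L_j/R$. Stream $j$ consists of
$m_j$ jobs, released at times $0,1/m_j,\dots,(m_j-1)/m_j$. Each has one phase, of work
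$1/m_j$, with the non-decreasing sublinear speed-up function
\[
\Gamma_j(\rho)=\rho+\frac1{m_jL_j}.
\]
Such a job has flowtime at most $L_j$ even if it is never served.

Fix $j$, and let $\Phi_i=m_i^{\theta_j}L_i$ for $1\leq i\leq q$. The quotient
$\Phi_{i+1}/\Phi_i=T^{(\theta_i+\theta_{i+1})/2-\theta_j}$ is at least $R$ for $i<j$, and
at most $1/R$ for $i\geq j$. Since $R\geq2$, we get $\sum_{i\neq j}\Phi_i\leq4\Phi_j/R$. If
the one processor is devoted to stream $j$, the jobs of this stream have flowtime at most
$1/m_j\leq L_j/R$. By the triangle inequality,
\[
\OPT_{k_j}\leq\frac{\Phi_j}R+\sum_{i\neq j}\Phi_i\leq\frac5R\,m_j^{\theta_j}L_j .
\]

Now consider any schedule on $s$ processors. Call a job of stream $j$ \emph{quick} if its
flowtime is at most $\alpha L_j$. A quick job receives service at least $(1-\alpha)/m_j$
before time $1+\alpha$. If a fraction at least $1-\alpha$ of every stream were quick, we
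would have
\[
s\geq q\,\frac{(1-\alpha)^2}{1+\alpha}\geq q(1-3\alpha)>s .
\]
So some stream $j$ has at least $\alpha m_j$ jobs of flowtime more than $\alpha L_j$. For
this $j$, $\Cost_{k_j}\geq\alpha^2m_j^{\theta_j}L_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(b)]
Take $q=\lceil2s\rceil\leq3s$, so that $\alpha\geq1/8$. Space the $\theta_j$ evenly from
$1$ to $1/2$, so that $\gamma\geq1/(2q)$. Let $T=\lfloor(m/2)^{1/q}\rfloor\geq m^{1/q}/4$.
Then $T^{\gamma/2}\geq T^{1/(4q)}\geq\frac12m^{1/(36s^2)}$. If $T^{\gamma/2}\geq2$,
Proposition~\ref{prop:lball} gives the claim. Otherwise $m^{1/(36s^2)}<4$, and a single
sequential job suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:q}]
If $s>q$, run the scheduler of Proposition~\ref{prop:one} once for each $k_j$, with
$\eps=\min\{1,s/q-1\}$, and add the allocations. Each copy keeps its guarantee, by the last
sentence of Proposition~\ref{prop:ramp}. If $s<q$, let $T$ grow in
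Proposition~\ref{prop:lball}. The instance has $m\leq2T^q$ jobs, and the ratio is
$\Omega(\alpha^2m^{\gamma/(2q)})$.
\end{proof}

\section{Sets with Precedence Constraints}
\label{sec:prec}

Suppose now that the jobs of each set form a directed acyclic graph, and that a job becomes
\emph{ready}, and starts its first phase, when all its predecessors are completed. For
hidden graphs with at most $\kappa$ pairwise incomparable jobs, Robert and
Schabanel~\cite{RSprec} gave a $(2+\eps)$-speed $O(\kappa/\eps)$-competitive algorithm for
the sum of the flowtimes. Our analysis carries over to this setting.

\begin{proposition}\label{prop:prec}
The upper bounds of Theorems~\ref{thm:one}, \ref{thm:all} and~\ref{thm:q} extend as
follows.
\begin{enumerate}
\item[(a)] If the graph of each set is revealed at its release and has at most $\Pi$ paths
from a source to a sink, they hold with $\Pi$ in place of $n$. In particular, they hold
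unchanged for in-forests and out-forests.
\item[(b)] If the scheduler sees only the ready jobs, and each set has at most $\kappa$
pairwise incomparable jobs, they hold with $n=1$ and the ratio multiplied by $\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $f_J$ be the time that $\cO$ takes to complete the job $J$ once it is ready. Along any
chain of $S_i$, the $f_J$ sum to at most $f_i$. The proof of Lemma~\ref{lem:label} labels
the instants at which $J$ is ready and uncompleted so that its sequential instants have
length at most $f_J$, and so that (P) holds. We run \RA{} on \emph{virtual jobs}. At each
instant, a virtual job passes its processors to one ready job of its set, and takes the
label of this job. Property (P) then holds for the virtual jobs, and it remains to check
(S).

(a) Use one virtual job for each path from a source to a sink. It feeds the ready job on
its path, and is declared completed the first time the path contains no ready uncompleted
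job. It satisfies (S), since it follows a chain. Start from the job of the set that
completes last, and move repeatedly to a predecessor that completed last. This gives a path
whose virtual job lives until the set completes. So the virtual set and the real set have
the same flowtime.

(b) Use one virtual job for each set, which feeds an arbitrary ready job until that job
completes, then another one, and so on. By Dilworth's theorem the set is covered by
$\kappa$ chains, so the sequential instants have length at most
$\sum_Jf_J\leq\kappa f_i$. Thus (S), (P) and (C) hold with $\kappa f_i$ in place of $f_i$.
\end{proof}

\end{document}
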